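# A Short Proof of the Cost Bound for Collaborating Untrusting Peers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Awerbuch, Patt-Shamir, Peleg and Tuttle showed that honest players can share the work of finding a good object, even when objects come and go and other players lie. Their theorem bounds the expected cost of a simple algorithm by the cost of any probe sequence, plus $(2-\beta)(m+n\ln n)$ for each distinct object in that sequence. We give a short proof, with the same constant, that follows one object from its arrival to its departure. We count an object that re-enters the system as new, and we assume that the adversary, though adaptive and Byzantine, cannot see future coin flips. The original model allows such foresight, but the original proof does not cover it. We show that with foresight the theorem is false for a natural implementation of the algorithm.

**Keywords:** Reputation systems, Byzantine players, randomized algorithms.

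## 1 Introduction

Anyone who has chosen an on-line seller knows the difficulty. Trying sellers one by one is expensive, and the reviews may have been written by the sellers' friends. Even an honest review loses its value when the seller goes out of business.

Awerbuch, Patt-Shamir, Peleg and Tuttle [3] captured this situation in a small model. There are $n$ players, some of them dishonest, and a changing set of at most $m$ objects, of which at least a $\beta$ fraction are good. A player learns the value of an object by probing it, and pays one unit if it is bad. Players post recommendations on a billboard, and a player in need of a good object proceeds as follows.

> **The BALANCED Rule**: Toss a fair coin. On heads, *explore*: probe an object chosen uniformly from those present. On tails, pick one of the $n$ players uniformly and probe the object it recommends. If it recommends nothing, explore.

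The main theorem of [3] (Theorem 3.1 there) compares the resulting algorithm with an arbitrary probe sequence, such as one chosen with knowledge of all the values. The honest players together pay, in expectation, at most $(2-\beta)(m+n\ln n)$ more for each distinct object that the sequence uses.

**Contributions.** We reprove this theorem and determine an assumption that it needs.

- In Section 3.1 we prove the theorem for adaptive adversaries that do not see future coin flips, counting re-entering objects as new. We fix one good object and put a price on each occasion that a new honest player finds it. At every step of the object's stay, the expected cost is at most the expected price, and no price is paid twice. The same calculation allows $\ln n$ to be replaced by $\ln(m+1)$.
- In Section 3.2 we show that the restriction on the adversary cannot be dropped. It does narrow the model as written in [3], where the adversary knows all future coins. But if random objects are chosen by their position in a list, such an adversary can force expected cost $\Omega(m^2)$ where the theorem promises $O(m)$.

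**Related work.** The proof in [3] is the closest earlier work, and the only earlier proof of the theorem that we know. It cuts the comparison sequence into runs, assumes that the runs use distinct objects, and defines a class of persistent objects for each run. It then cuts each run into phases and conditions on the length of each phase, which it treats as a geometric variable. That step already assumes an adversary without foresight. Our proof needs none of these constructions. The last line of the proof in [3] also replaces $\sum_{k=1}^n 1/k$ by the smaller number $\ln n$, so as written it gives a slightly weaker bound than the one stated. We obtain the stated bound.

We take from [3] the idea of counting the honest players who have succeeded, together with the success probabilities $1/2m$ and $k/2n$. Paying once for each level of a monotone process is the fitness-level method of Wegener [8]. Doing the accounting one step at a time is standard in drift analysis [6, 7]. The proofs below use no result from these papers.

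Later work considers recommendations for a fixed set of products [5], the individual cost of synchronous players [4], and learning algorithms for resources whose quality changes over time [1, 2].

## 2 Model

We use the dynamic object model of [3]. Of the $n$ players, $h\ge1$ are *honest*. Each object is *good* or *bad*, and is present during an interval of steps, its *lifetime*. An object that leaves and returns counts as a new object. At every step at most $m$ objects are present, and at least a $\beta$ fraction of them are good.

In each step, arrivals and departures are announced first, without values. Then one player reads the billboard, probes an object that is present, and posts. The billboard determines what each player *recommends*: one present object, or nothing.

An *operating environment* fixes the order in which players move, the lifetimes and values of the objects, the set of dishonest players, and an *adversary* that controls those players. The adversary may know the whole environment and every coin flipped so far. We say that it has *foresight* if it also knows coins that have not yet been flipped. Without foresight, the coins of a step are independent of everything that precedes them.

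A *probe sequence* assigns to each step of an honest player an object present at that step. Its *cost* is the number of these steps that are assigned a bad object.

## 3 The dynamic object model

We first bound the cost of the algorithm of [3], and then show what foresight does to the bound.

### 3.1 Algorithm

> **Algorithm** DYNALG: A player that probes a good object *holds* it until the object departs. During this time it recommends the object and probes it whenever it is scheduled. A player that holds nothing is *searching*: it recommends nothing and follows the BALANCED rule.

**Definition 3.1** *For a probe sequence $\sigma$, let $switches(\sigma)$ be the number of different objects that occur in it.*

**Theorem 3.1** *In every operating environment whose adversary has no foresight, and for every probe sequence $\sigma^*$, the expected cost of* DYNALG *to the honest players is at most*
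$$cost(\sigma^*)+switches(\sigma^*)\cdot(2-\beta)(m+n\ln n).$$

**Proof:** Write $c=2-\beta$ and $u=mh/n$. On the steps where $\sigma^*$ probes a bad object, DYNALG pays at most $cost(\sigma^*)$ in total. Every other honest step lies in the lifetime of a good object that occurs in $\sigma^*$. So it suffices to fix a good object $o$ and bound the expected cost during its lifetime by $c(m+n\ln n)$.

Only searching players incur cost. Take a step in the lifetime of $o$ at which an honest player is searching, and condition on everything that precedes its coin flips. Let $k<h$ be the number of honest players holding $o$. Let $x\ge 1/2$ be the probability that the player explores, $p$ the probability that it probes $o$, and $q$ the probability that it probes a bad object. It can reach $o$ by exploring or by asking a holder, and it can reach a bad object only by exploring or by asking a dishonest player. Hence
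$$p\ge\frac xm+\frac k{2n},\qquad q\le 1-x\beta\le\frac c2,\qquad q\le x(1-\beta)+\frac{n-h}{2n}\le x\Big(c-\frac hn\Big).$$
Using the second bound on $q$ when $k=0$ and the first when $k\geq1$, we get
$$q\le w_k\,p,\qquad\text{where}\quad w_0=cm-u\ge0,\qquad w_k=\frac{c}{1/m+k/n}\quad(k\ge1).\tag{1}$$

Now charge the price $w_k$ whenever a searching honest player probes $o$ while $o$ has $k$ honest holders. By (1), the expected cost of each step in the lifetime of $o$ is at most its expected charge. Each charge raises $k$ by one, and $k$ never falls while $o$ is present, so each price is charged at most once. By linearity of expectation, the expected cost during the lifetime of $o$ is at most
$$\sum_{k=0}^{h-1}w_k\;\le\; cm-u+\int_0^h\frac{c\,dz}{1/m+z/n}\;=\;cm-u+cn\ln(1+u).\tag{2}$$

If $n=1$, the sum is just $w_0\le cm$, as required. If $n\ge2$, the inequality $\ln z\le z-1$ at $z=(1+u)/2n$ gives
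$$\ln(1+u)\le\ln n+\frac u{2n}+\Big(\ln2+\frac1{2n}-1\Big)\le\ln n+\frac u{2n}.$$
Since $c\le2$, the right side of (2) is at most $c(m+n\ln n)$. ∎

The second bound on $q$ and the last paragraph serve only to obtain the exact constant. With $w_0=cm$ and $w_k\le cn/k$, the charging argument at once gives $c\,(m+n\sum_{k=1}^{n-1}1/k)$ per object, which is already below what the calculation in [3] yields.

Since $0\le u\le m$, inequality (2) also gives the following.

**Corollary 3.2** *Theorem 3.1 remains true with $\ln n$ replaced by $\ln\min\{n,m+1\}$. In particular, if some good object is always present and the adversary has no foresight, then the total expected cost of* DYNALG *is $O(m+n\log\min\{n,m+1\})$.*

### 3.2 Lower bound with foresight

To speak of future coins, we must say how coins are turned into choices. We use the obvious implementation. At each searching step the player reads a *draw*, which consists of a fair coin, a uniform player, and a uniform position in the list of present objects sorted by name. The three parts are independent, and so are different draws. The result below holds whether the draws are read consecutively from one tape or each step has a draw of its own.

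**Theorem 3.3** *Let $m$ be a multiple of $24$, and implement* DYNALG *as above. There is an operating environment with $n=2$, with exactly $m$ objects at each step, and with an adversary that has foresight, in which the expected cost of* DYNALG *is at least $m^2/384$, although some probe sequence $\sigma^*$ has $cost(\sigma^*)=0$ and $switches(\sigma^*)=1$.*

For this $\sigma^*$ the bound of Theorem 3.1 is less than $2m+3$, so it fails for all such $m\ge792$.

**Proof:** One player is honest and one is dishonest. There are $m/12$ blocks, each consisting of one dishonest step followed by $L=m/8$ honest steps. A good object $o$ is present throughout, and $\sigma^*$ always probes it. All other objects are replaced at the start of each block. In block $b$, names are chosen so that $o$ has position $2b-1$ and a second good object $g_b$ has position $2b$. The remaining objects are bad.

Call a draw a *query* if it shows tails and selects the dishonest player. This has probability $1/4$, and on any other draw the searching player explores. Consider the $L$ draws that the honest player would read if it searched throughout block $b$. Call the block *clean* if none of them has position $2b-1$ or $2b$. The adversary recommends a bad object in a clean block, and $g_b$ in any other block.

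A player that enters a clean block searching pays $L$ in it. In any other block it stops searching by its first query. So it can find $o$ in block $b$ only if a draw with position $2b-1$ comes before the first query of the block.

Condition on the following information:

- for every draw, past or future, its position if this is at most $2b-2$, and otherwise only the fact that it is larger;
- which of the draws read before block $b$ were queries.

This determines whether the player enters block $b$ searching, and which draws it would read next. Suppose that it does enter searching. Each of the next $L$ draws has position $2b-1$ with probability at most $1/(m-2b+2)\le2/m$, and likewise for position $2b$. Each is a query with probability $1/4$, independently of the other draws and of the positions. Therefore the block is clean with probability at least $1-4L/m=1/2$, and the player finds $o$ in it with probability at most
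$$\sum_{i\ge1}\Big(\frac34\Big)^i\cdot\frac2m=\frac6m .$$

Summing over the $m/12$ blocks, the player ever finds $o$ with probability at most $1/2$. Since $g_b$ departs when its block ends, the player enters each block searching with probability at least $1/2$. Each block thus has expected cost at least $L/4$, and the total is at least $(m/12)(m/32)=m^2/384$. ∎

## 4 Conclusions

The cost bound for DYNALG rests on one fact: the number of honest players holding a given good object cannot fall while that object is present. This bounds the cost over the object's whole lifetime, however the comparison sequence moves among objects.

The bound also needs the coins to be hidden until they are flipped. An adversary with foresight can offer a short-lived good object just when a player is about to find a lasting one. It would be interesting to know whether some other algorithm achieves a comparable bound against such an adversary.
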